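\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb E}
\newcommand{\T}{\mathcal T}
\newcommand{\KL}{\mathrm{KL}}

\title{An Elementary Analysis of the PAC-Bayesian\\
Exploration-Exploitation Bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the per-round regret bound that
\citet{source} obtained for smoothed exponential weights in stochastic
bandits. The proof uses no prior, no KL-divergence and no change of measure,
and it yields a tighter bound under fewer conditions. It rests on the
observation that their bandit concentration inequality remains true when its
KL term is deleted. Our only lemma also gives their general
PAC-Bayes-Bernstein inequality in a few lines.
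\end{abstract}

\section{Introduction}

A learner who sees only the rewards of its own actions must keep trying
actions that look inferior. A natural strategy is to estimate the rewards by
importance weighting, weight the actions exponentially in these estimates,
and mix in some uniform exploration. \citet{source} showed that with $K$
actions this strategy has regret $\tilde O((K/t)^{1/3})$ in round $t$, with
high probability for all sufficiently large $t$ at once. They first
established a PAC-Bayes-Bernstein inequality for martingales, specialized it
to a concentration inequality for bandits, and then derived the regret bound.
The regret bound is our main target, but we prove all three statements.

The original analysis takes a prior that depends on the unknown expected
rewards, in the manner of \citet{LLST10}, and controls the KL-divergence by
solving an inequality in which it appears on both sides. The simplest
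subsequent proof known to us, and the work closest to ours, is due to
\citet{SCA12}. They use the uniform prior, for which the divergence is at
most $\ln K$, and remark that this choice gives up the ability of
PAC-Bayesian analysis to tell hypotheses apart. Their proof still passes
through the PAC-Bayes-Bernstein inequality. It then splits the regret into
three terms, one of which is handled by maximizing a ratio of exponential
sums in $K-1$ variables. \citet{FRKP22} survey this line of work. Related
strategies were studied by \citet{SSAA13}, and by \citet{FF26}, who bound the
expected regret under gap-dependent tuning.

Two observations let us dispense with most of this apparatus. The first
concerns uniformity over the actions, which is what the KL term pays for.
The original bound allots failure probability $\delta/(t+1)^2$ to round $t$,
but its hypothesis can hold only when $t\ge K$. Since
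\begin{equation}\label{eq:budget}
K\sum_{t\ge K}\frac{\delta}{(t+1)^2}
< K\delta\sum_{t\ge K}\left(\frac1t-\frac1{t+1}\right)=\delta,
\end{equation}
\emph{each} action can be given the full allotment. A Chernoff bound for a
single action is therefore enough, and no complexity term arises, not even
$\ln K$. The second observation is that one application of Jensen's
inequality turns these action-wise bounds into a bound on the true regret of
the exponential weights. This removes the three-term decomposition and the
maximization problem.

The tools themselves are classical. Our lemma is the exponential moment
estimate behind the inequalities of \citet{Fre75} and \citet{BLL10}. As in
\citet{ACFS02}, we expand the exponential at uncentered importance-weighted
rewards. A Chernoff bound followed by a union bound is the textbook approach
to uniform exploration \citep{Sli19}, and our use of Jensen's inequality is a
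form of the familiar comparison of a soft maximum with a maximum. Our
contribution is to show that, thanks to \eqref{eq:budget}, these tools
recover the bandit results in full and with better constants.

Section~\ref{sec:main} states the results and Section~\ref{sec:dis} compares
the proofs with earlier ones. The appendix contains complete proofs.

\section{Main Results}\label{sec:main}

We state the martingale inequality, the bandit concentration inequality and
the regret bound, numbered as in \citet{source}. Here the last two do not
depend on the first. Throughout, $\delta\in(0,1)$,
\[
\kappa=e-2,\qquad L_t=2\ln(t+1)+\ln\frac2\delta,
\qquad\text{so that}\qquad 2e^{-L_t}=\frac{\delta}{(t+1)^2},
\]
and $\T_0\subseteq\T_1\subseteq\cdots$ is the filtration describing the
history.

\subsection{PAC-Bayes-Bernstein Inequality for Martingales}

For each $h$ in a measurable space $\mathcal H$, let $X_1(h),X_2(h),\dots$ be
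an adapted sequence with $\E[X_t(h)\mid\T_{t-1}]=0$. Put
\[
M_t(h)=\sum_{\tau=1}^t X_\tau(h),\qquad
V_t(h)=\sum_{\tau=1}^t\E[X_\tau(h)^2\mid\T_{\tau-1}].
\]
As usual, these are taken to be jointly measurable in $h$ and the outcome.
We write $M_t(\rho)$ and $V_t(\rho)$ for their averages under a distribution
$\rho$ on $\mathcal H$.

\begin{theorem}[\citealp{source}]\label{thm:pb}
Suppose that $|X_t(h)|\le C$ for all $t$ and $h$. For each $t$ let $\mu_t$ be
a distribution on $\mathcal H$ and $\bar V_t$ a positive number, where the
pair $(\mu_t,\bar V_t)$ is independent of $\T_t$ and
$\sqrt{L_t/(\kappa\bar V_t)}\le 1/C$. With probability greater than
$1-\delta$, every $t\ge1$ and every distribution $\rho$ on $\mathcal H$
satisfy
\begin{equation}\label{eq:pb}
|M_t(\rho)|\le\sqrt\kappa\left(
\KL(\rho\|\mu_t)\sqrt{\frac{\bar V_t}{L_t}}
+V_t(\rho)\sqrt{\frac{L_t}{\bar V_t}}+\sqrt{L_t\bar V_t}\right).
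\end{equation}
\end{theorem}

\subsection{Bounds for the Multiarmed Bandit Problem}

There are $K\ge2$ actions. In round $t$ the learner draws an action $A_t$
from a distribution $\pi_t$ determined by $\T_{t-1}$. It receives a reward
$R_t\in[0,1]$ with $\E[R_t\mid\T_{t-1},A_t]=R(A_t)$, where $R(a)$ is the
expected reward of action $a$. Fix an action $a^*$ that maximizes $R$, and
define
\begin{align*}
R_t^a&=\frac{R_t\,\mathbf 1\{A_t=a\}}{\pi_t(a)},
&\hat R_t(a)&=\frac1t\sum_{\tau=1}^tR_\tau^a,\\
\Delta(a)&=R(a^*)-R(a),
&\hat\Delta_t(a)&=\hat R_t(a^*)-\hat R_t(a).
\end{align*}
Averages under a distribution $\rho$ on the actions are denoted by
$\Delta(\rho)$ and $\hat\Delta_t(\rho)$. Thus $\Delta(\pi_t)$ is the regret
in round $t$.

\begin{theorem}\label{thm:conc}
Let $\varepsilon_1\ge\varepsilon_2\ge\cdots$ be fixed positive numbers such
that $\pi_t(a)\ge\varepsilon_t$ for all $t$ and $a$. With probability greater
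than $1-\delta$, in every round $t$ for which
\begin{equation}\label{eq:cond}
\frac{L_t}{2\kappa t}\le\varepsilon_t,
\end{equation}
every distribution $\rho$ on the actions satisfies
\begin{equation}\label{eq:conc}
\bigl|\Delta(\rho)-\hat\Delta_t(\rho)\bigr|\le
b_t:=2\sqrt{\frac{2\kappa L_t}{t\varepsilon_t}}.
\end{equation}
\end{theorem}

Under the same condition, Theorem~2 of \citet{source} has the right-hand side
$b_t+\KL(\rho\|\mu_t)\sqrt{2\kappa/(t\varepsilon_tL_t)}$. It therefore
follows from Theorem~\ref{thm:conc}, for all priors at once. We now come to
the regret bound.

\begin{theorem}\label{thm:regret}
Let $\varepsilon_t=K^{-2/3}t^{-1/3}$ and
$\gamma_t\ge K^{-1/3}t^{1/3}\sqrt{\ln K}$. Let $\pi_1,\dots,\pi_K$ be
uniform, and for $t\ge K$ let
\[
\pi_{t+1}(a)=(1-K\varepsilon_{t+1})\rho_t(a)+\varepsilon_{t+1},\qquad
\rho_t(a)=\frac{e^{\gamma_t\hat R_t(a)}}{\sum_{a'}e^{\gamma_t\hat R_t(a')}}.
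\]
With probability greater than $1-\delta$, every $t\ge K$ satisfies
\begin{equation}\label{eq:regret}
\Delta(\pi_{t+1})\le\frac{K^{1/3}}{(t+1)^{1/3}}
\left(\sqrt{\ln K}+2\sqrt{2\kappa L_t}+1\right).
\end{equation}
On the same event, $\sum_{t\le T}\Delta(\pi_t)=\tilde O(K^{1/3}T^{2/3})$ for
all $T$, where $\tilde O$ suppresses logarithmic factors.
\end{theorem}

The smallest permitted $\gamma_t$ gives exactly the strategy of
\citet{source}. Their Theorem~3 is \eqref{eq:regret} with the coefficient
$16\kappa+1\approx12.5$ in front of $\sqrt{\ln K}$, restricted to rounds that
also satisfy \eqref{eq:cond} and $t\ge K^{4\kappa}\sqrt{\delta/2}$. The
extension to larger $\gamma_t$ is due to \citet{SCA12}, whose bound is
\eqref{eq:regret} with $L_t+\ln K$ in place of $L_t$.
Theorem~\ref{thm:regret} implies both results.

\section{Discussion}\label{sec:dis}

The proof of the regret bound in \citet{SCA12} rests on the
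PAC-Bayes-Bernstein inequality and six lemmas. We retain two of its
ingredients: the Bernstein moment estimate and the second moment of an
importance-weighted reward. The prior, the change of measure, the
maximization over exponential sums and the total variation estimate for
smoothing are all gone. In their place are the telescoping sum
\eqref{eq:budget} and the two lines \eqref{eq:jensen} and \eqref{eq:mix}.

The shorter argument also covers two details that both earlier proofs pass
over. First, condition \eqref{eq:cond} is calibrated to increments of size
$1/\varepsilon_t$, whereas the centered increments can reach
$1/\varepsilon_t+\Delta(a)$ in absolute value. We avoid the discrepancy by
not centering. Second, concentration gives a factor $t^{-1/3}$, whereas
\eqref{eq:regret} has $(t+1)^{-1/3}$. The mixing weight
$1-K\varepsilon_{t+1}$ makes up the difference.

For Theorem~\ref{thm:pb} our claim is more modest. We use the same mixture of
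exponentials as the known proofs \citep{source,FRKP22,CWR23}, and only
streamline what is done with it. One application of Markov's inequality
covers all rounds and both signs. The inequality $1+x\le e^x$, which is
needed anyway, then does the work of the change of measure lemma
\citep{DV75}. This step is the tangent-line argument behind the variational
form of the KL-divergence in \citet{NWJ10}.

Finally, \eqref{eq:budget} works because the number of hypotheses is no
larger than the first round in which a bound is claimed. This fails for
large or infinite policy classes, as in contextual bandits, and there
Theorem~\ref{thm:pb} keeps its role.

\appendix
\section{Proofs}

Beyond basic properties of expectation, we use only the inequalities of
Markov and Jensen and the following lemma.

\begin{lemma}\label{lem:exp}
Let $Y_1,\dots,Y_t$ be adapted, with $|Y_\tau|\le1$. Suppose that
$\E[Y_\tau+\kappa Y_\tau^2\mid\T_{\tau-1}]\le c_\tau$, where $c_\tau$ is
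bounded and $\T_{\tau-1}$-measurable. Then
$\E\exp\bigl(\sum_{\tau=1}^t(Y_\tau-c_\tau)\bigr)\le1$.
\end{lemma}

\begin{proof}
For $|y|\le1$ we have $e^y\le1+y+y^2\sum_{k\ge2}1/k!=1+y+\kappa y^2$. Hence
$\E[e^{Y_\tau-c_\tau}\mid\T_{\tau-1}]\le(1+c_\tau)e^{-c_\tau}\le1$. Apply
this for $\tau=t,t-1,\dots,1$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:pb}}

\begin{proof}
Put $\lambda_t=\sqrt{L_t/(\kappa\bar V_t)}\le1/C$ and
\[
g_t^\pm(h)=\pm\lambda_tM_t(h)-\kappa\lambda_t^2V_t(h)-L_t,\qquad
S=\sum_{t\ge1}\int\bigl(e^{g_t^+}+e^{g_t^-}\bigr)\,d\mu_t.
\]
By independence, $(\mu_t,\bar V_t)$ may be held fixed when we take the
expectation of the $t$-th term. Lemma~\ref{lem:exp} with
$Y_\tau=\pm\lambda_tX_\tau(h)$ and
$c_\tau=\kappa\E[Y_\tau^2\mid\T_{\tau-1}]$ gives
$\E e^{g_t^\pm(h)}\le e^{-L_t}$. By Tonelli's theorem,
$\E S\le\sum_{t\ge1}\delta/(t+1)^2<\delta$, so $S<1$ with probability greater
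than $1-\delta$.

Suppose that $S<1$, and take any $t$ and $\rho$. We may assume that
$\KL(\rho\|\mu_t)$ is finite, so that $\rho$ has a density $f$ with respect
to $\mu_t$. For $g=g_t^\pm$,
\[
1>\int e^g\,d\mu_t\ge\int e^{g-\ln f}\,d\rho
\ge1+\int g\,d\rho-\KL(\rho\|\mu_t).
\]
Thus
$\lambda_t|M_t(\rho)|\le\KL(\rho\|\mu_t)+\kappa\lambda_t^2V_t(\rho)+L_t$.
Dividing by $\lambda_t$ gives \eqref{eq:pb}.
\end{proof}

\subsection{Proof of Theorem \ref{thm:conc}}

\begin{proof}
Fix an action $a$ and a round $t$ that satisfies \eqref{eq:cond}. For
$\tau\le t$ let $D_\tau=R_\tau^{a^*}-R_\tau^a$. Both terms lie in
$[0,1/\varepsilon_t]$, and their conditional means are $R(a^*)$ and $R(a)$.
Therefore $|D_\tau|\le1/\varepsilon_t$ and
\[
\E[D_\tau\mid\T_{\tau-1}]=\Delta(a),\qquad
\E[D_\tau^2\mid\T_{\tau-1}]\le
\frac{\E[R_\tau^{a^*}+R_\tau^a\mid\T_{\tau-1}]}{\varepsilon_t}
\le\frac2{\varepsilon_t}.
\]
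Let $\lambda=\sqrt{L_t\varepsilon_t/(2\kappa t)}$, which is at most
$\varepsilon_t$ by \eqref{eq:cond}. Since
$2\kappa\lambda^2/\varepsilon_t=L_t/t$, Lemma~\ref{lem:exp} applies with
$Y_\tau=\pm\lambda D_\tau$ and $c_\tau=\pm\lambda\Delta(a)+L_t/t$, and gives
\[
\E\,e^{\pm\lambda t(\hat\Delta_t(a)-\Delta(a))}\le e^{L_t}.
\]
As $\lambda tb_t=2L_t$, Markov's inequality yields
\[
\mathbb P\bigl(|\hat\Delta_t(a)-\Delta(a)|>b_t\bigr)\le2e^{-L_t}
=\frac{\delta}{(t+1)^2}.
\]
Condition \eqref{eq:cond} forces $t\ge K$, because $\varepsilon_t\le1/K$ and
$L_t>\ln8>2\kappa$. By \eqref{eq:budget}, these probabilities sum to less
than $\delta$ over all actions and all rounds that satisfy \eqref{eq:cond}.
Outside the union of these events, averaging over $a$ gives \eqref{eq:conc}
for every $\rho$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:regret}}

\begin{proof}
Apply Theorem~\ref{thm:conc} with the lower bounds
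$\min\{\varepsilon_t,1/K\}$, which equal $\varepsilon_t$ for $t\ge K$, and
work on the event it provides. Fix $t\ge K$ and write
\[
s_t=K\varepsilon_t=(K/t)^{1/3},\qquad B_t=\sqrt{\ln K}+2\sqrt{2\kappa L_t}.
\]
Then $t\varepsilon_t=s_t^{-2}$ and $\gamma_t\ge\sqrt{\ln K}/s_t$, so
$(\ln K)/\gamma_t+b_t\le s_tB_t$.

Keeping only the term of $a^*$ in the denominator of $\rho_t$ shows that
$\rho_t(a)\le e^{-\gamma_t\hat\Delta_t(a)}$. If \eqref{eq:cond} holds,
Jensen's inequality and \eqref{eq:conc} give
\begin{equation}\label{eq:jensen}
e^{\gamma_t\Delta(\rho_t)}\le\sum_a\rho_t(a)e^{\gamma_t\Delta(a)}
\le\sum_ae^{\gamma_t(\Delta(a)-\hat\Delta_t(a))}\le Ke^{\gamma_tb_t},
\end{equation}
and hence $\Delta(\rho_t)\le s_tB_t$. If \eqref{eq:cond} fails, then
$b_t>4\kappa>1\ge\Delta(\rho_t)$, and the same conclusion holds.

The distribution $\pi_{t+1}$ puts weight $1-s_{t+1}$ on $\rho_t$ and weight
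$s_{t+1}$ on the uniform distribution, whose regret is at most $1$. Since
$s_{t+1}\ge\frac1{t+1}$, we have
$1-s_{t+1}\le\frac t{t+1}\le\bigl(\frac t{t+1}\bigr)^{1/3}=s_{t+1}/s_t$.
Therefore
\begin{equation}\label{eq:mix}
\Delta(\pi_{t+1})\le(1-s_{t+1})s_tB_t+s_{t+1}\le s_{t+1}(B_t+1),
\end{equation}
which is \eqref{eq:regret}. In the rounds $t\le K$ we have
$\Delta(\pi_t)\le1\le s_t$, so the total regret up to round $T$ is at most
$(B_T+1)\sum_{t\le T}s_t\le\frac32(B_T+1)K^{1/3}T^{2/3}$.
\end{proof}

\begin{thebibliography}{99}

\bibitem[Auer et~al.(2002)]{ACFS02}
Auer, P., Cesa-Bianchi, N., Freund, Y., and Schapire, R.~E.
The nonstochastic multiarmed bandit problem.
\emph{SIAM Journal on Computing}, 32(1), 2002.

\bibitem[Beygelzimer et~al.(2010)]{BLL10}
Beygelzimer, A., Langford, J., Li, L., Reyzin, L., and Schapire, R.~E.
Contextual bandit algorithms with supervised learning guarantees.
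arXiv:1002.4058, 2010.

\bibitem[Chugg et~al.(2023)]{CWR23}
Chugg, B., Wang, H., and Ramdas, A.
A unified recipe for deriving (time-uniform) PAC-Bayes bounds.
\emph{Journal of Machine Learning Research}, 24, 2023. arXiv:2302.03421.

\bibitem[Donsker \& Varadhan(1975)]{DV75}
Donsker, M.~D. and Varadhan, S.~R.~S.
Asymptotic evaluation of certain Markov process expectations for large time.
\emph{Communications on Pure and Applied Mathematics}, 28, 1975.

\bibitem[Flynn et~al.(2022)]{FRKP22}
Flynn, H., Reeb, D., Kandemir, M., and Peters, J.
PAC-Bayes bounds for bandit problems: A survey and experimental comparison.
arXiv:2211.16110, 2022.

\bibitem[Freedman(1975)]{Fre75}
Freedman, D.~A.
On tail probabilities for martingales.
\emph{Annals of Probability}, 3(1), 1975.

\bibitem[Futami \& Fujisawa(2026)]{FF26}
Futami, F. and Fujisawa, M.
Information-theoretic generalization bounds for sequential decision making.
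arXiv:2605.12190, 2026.

\bibitem[Lever et~al.(2010)]{LLST10}
Lever, G., Laviolette, F., and Shawe-Taylor, J.
Distribution-dependent PAC-Bayes priors.
In \emph{Algorithmic Learning Theory (ALT)}, 2010.

\bibitem[Nguyen et~al.(2010)]{NWJ10}
Nguyen, X., Wainwright, M.~J., and Jordan, M.~I.
Estimating divergence functionals and the likelihood ratio by convex risk
minimization.
\emph{IEEE Transactions on Information Theory}, 56(11), 2010.

\bibitem[Seldin et~al.(2011)]{source}
Seldin, Y., Cesa-Bianchi, N., Laviolette, F., Auer, P., Shawe-Taylor, J., and
Peters, J.
PAC-Bayesian analysis of the exploration-exploitation trade-off.
arXiv:1105.4585, 2011.

\bibitem[Seldin et~al.(2012)]{SCA12}
Seldin, Y., Cesa-Bianchi, N., Auer, P., Laviolette, F., and Shawe-Taylor, J.
PAC-Bayes-Bernstein inequality for martingales and its application to
multiarmed bandits.
In \emph{On-line Trading of Exploration and Exploitation 2}, JMLR Workshop
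and Conference Proceedings, 2012. arXiv:1110.6755.

\bibitem[Seldin et~al.(2013)]{SSAA13}
Seldin, Y., Szepesv\'ari, C., Auer, P., and Abbasi-Yadkori, Y.
Evaluation and analysis of the performance of the EXP3 algorithm in
stochastic environments.
In \emph{European Workshop on Reinforcement Learning}, PMLR 24:103--116, 2013.

\bibitem[Slivkins(2019)]{Sli19}
Slivkins, A.
Introduction to multi-armed bandits.
arXiv:1904.07272, 2019.

\end{thebibliography}

\end{document}
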